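# Entropy of tailored graph ensembles at every density, and the enumeration of sparse networks with given degree correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the simple graphs that have the same degrees and the same degree–degree correlations as a given network on $N$ nodes. For every network, whatever its density or degree distribution, we prove a formula for the entropy per node with error $O(\sqrt{\langle k\rangle/N})$, and we show that the error of this formula can be of that order. A version with a larger error covers the ensemble in which the correlations are imposed only on average. For sparse networks that obey three explicit conditions we determine the number of graphs itself, up to a factor $1+o(1)$. These conditions hold with high probability in the tailored ensembles of Annibale et al., provided the kernel lies between positive constants, the mean degree is bounded away from zero, and a degree moment of order greater than one is bounded.

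## 1. Introduction

One can judge how special an observed network is by counting the networks that share its measured features. When these features are the degree distribution $p(k)$ and the relative degree correlations $\Pi(k,k')$, Annibale, Coolen, Fernandes, Fraternali and Kleinjung [1] found, by a saddle-point calculation, the entropy per node

$$
S=\tfrac12\langle k\rangle\big[\log (N\langle k\rangle)-1\big]-\sum_k p(k)\log[k!\,p(k)]-\sum_{kk'}\frac{p(k)p(k')kk'}{2\langle k\rangle}\Pi(k,k')\log\Pi(k,k')+o(1). \tag{1}
$$

Their derivation keeps $p$ and $\Pi$ fixed as $N\to\infty$, and they point out that it fails for dense graphs. Hubs can also invalidate it. For the complete bipartite graph $K_{2,N-2}$, whose mean degree is below 4, formula (1) gives $\log 2+o(1)$, while the true entropy per node tends to zero.

Statistical mechanics calculations have since been extended to block structure and to richer neighbourhood constraints [2–4]. The closest rigorous result is due to Bordenave and Caputo [5]. They determine the entropy of general local statistics when the mean degree converges to a finite limit, with an unquantified error $o(1)$ per node. Much more is known when only the degrees are prescribed. There are asymptotic formulae for near-regular, dense and moderately heavy-tailed sequences [6–9], and coarser bounds for all sequences [10]. The literature on exactly prescribed correlations, that is, on joint degree matrices, deals mainly with construction and sampling [11], and with counting algorithms for bounded degrees [12].

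We improve (1) in two ways. Theorem 1 gives an entropy formula for *every* finite network, with error $O(\sqrt{\langle k\rangle/N})$ per node. This error vanishes throughout the range $\langle k\rangle=o(N)$. Theorem 2 gives the number of graphs up to a factor $1+o(1)$, under sparsity conditions. These hold for typical graphs from the ensembles of [1] when the kernel lies between positive constants and the degrees are, for instance, scale-free with any exponent above 2. We know of no earlier result of either kind for joint degree matrices with a polynomially growing number of distinct degrees.

The proofs expose the nodes of one degree at a time, and use several known ideas:

- Row-by-row generation with conditional Bernoulli laws comes from importance sampling [13], and the chain rule for entropy is used as in [14].
- The exchange of neighbours between two nodes is the "curveball" trade [15].
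- The leading term is a Bethe entropy [16]. A lower bound of this type for semiregular bipartite graphs appears in [17].

## 2. Definitions and properties of the basic quantities

### 2.1 Networks, degree classes and link densities

A network is a simple graph $\mathbf c=\{c_{ij}\}$ on $N$ labelled nodes, with mean degree $\langle k\rangle$. Its $n_k=Np(k)$ nodes of degree $k$ form *class* $k$. Only nonempty classes are considered.

The node pairs between classes $k$ and $k'$ form a *block*, of size $N_{kk'}=n_kn_{k'}$ for $k\ne k'$ and $N_{kk}=\binom{n_k}2$. Let $J_{kk'}$ be the number of links in the block, and let $\rho_{kk'}=J_{kk'}/N_{kk'}$, with $0/0=0$. In the notation of [1],

$$\rho_{kk'}=\frac{kk'\,\Pi(k,k')}{\langle k\rangle(N-1)}\qquad(k,k'\ge1).$$

Let $\mathcal N=\mathcal N(J)$ be the number of networks with the same degree at each node and the same matrix $J$. Exactly $\mathcal N\,N!/\prod_k n_k!$ networks on these nodes have the given $p$ and $\Pi$.

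We write $|\cdot|$ for the Euclidean norm of a vector, $h$ for the binary entropy and $D(\cdot\|\cdot)$ for relative entropy. The constants $c,C>0$ are absolute unless stated otherwise, and may change from line to line.

### 2.2 The cost of fixing one degree

Let $x\in[0,1]^m$ have integer sum $k$. Coordinates in $(0,1)$ are called *free*. Put $v_u=x_u(1-x_u)$ and $V=V(x)=\sum_uv_u$. Let $B_x$ be the law of independent Bernoulli variables $X_u$ with means $x_u$, and let $\mathcal E=\{\sum_uX_u=k\}$.

Among the laws on $\mathcal E$ with mean $x$, the largest entropy $H(x)$ is attained by the conditional Bernoulli law [18]

$$\pi_x(X)\propto B_x(X)\,e^{\eta\cdot X}\,\mathbf 1_{\mathcal E}.$$

On the free coordinates $\eta$ is unique up to an additive constant, and it takes equal values where $x$ does. Elsewhere we set $\eta_u=0$. Define

$$
I(x)=D(\pi_x\|B_x)=\sum_uh(x_u)-H(x),\qquad Z_x(x')=\mathbb E_{B_{x'}}\big[e^{\eta\cdot(X-x)}\mathbf 1_{\mathcal E}\big].
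$$

Then $Z_x$ is a polynomial, and $Z_x(x)=e^{-I(x)}$.

A *direction* is a real vector $\delta$ that has sum zero and is supported on the free coordinates. When $V>0$ we give it the norm

$$\|\delta\|_x^2=\frac{|\delta|^2}{V}+\frac{(x\cdot\delta)^2}{V(1+V)}.$$

Appendix A proves the following properties. In (P3) and (P4), $\delta$ is a direction with $x+\delta\in[0,1]^m$.

- **(P1)** *Covariances.* For distinct free $u,u'$ we have $\mathrm{Cov}_{\pi_x}(X_u,X_{u'})=-g_{uu'}v_uv_{u'}$, where $1/(V+2)\le g_{uu'}\le4/V$. Also $\mathrm{Var}_{\pi_x}(f\cdot X)\le2\sum_uv_uf_u^2$.
- **(P2)** *Size.* $I(x)=\frac12\log(1+V)+O(1)$, and $|\eta\cdot\delta|\le C\|\delta\|_x$ for every direction $\delta$.
- **(P3)** *Upper expansion.* $I(x+\delta)\le I(x)+\eta\cdot\delta+C\|\delta\|_x^2$.
- **(P4)** *Stationarity.* If $1+V(x+\delta)\ge(1+V)/8$, then $\log Z_x(x+\delta)\le-I(x)+C\|\delta\|_x^2$.
- **(P5)** *Concavity.* For fixed $k$, the function $H(x)-\frac12\sum_uh(x_u)$ is concave.

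The *profile* $x^{(k)}\in[0,1]^{N-1}$ of class $k$ consists of $n_{k'}-\delta_{kk'}$ copies of $\rho_{kk'}$ for each $k'$. Its sum is $k$. We write $V_k=V(x^{(k)})$ and $I_k=I(x^{(k)})$. Explicitly,

$$
I_k=\max_{\eta}\Big\{\sum_{k'}(n_{k'}-\delta_{kk'})\rho_{kk'}\eta_{k'}-\log\,[t^k]\prod_{k'}\big(1-\rho_{kk'}+\rho_{kk'}e^{\eta_{k'}}t\big)^{n_{k'}-\delta_{kk'}}\Big\}.
$$

This is a concave maximization, carried out separately for each class.

## 3. Random graphs with prescribed degree correlations

### 3.1 Shannon entropy

**Theorem 1.** *There is an absolute constant $C$ such that, for every network,*

$$
\Big|\log\mathcal N-\sum_{k\le k'}\log\binom{N_{kk'}}{J_{kk'}}+\sum_k(n_k-1)I_k\Big|\le C\sum_{k\ge1}\log n_k\le2C\sqrt{N\langle k\rangle}. \tag{2}
$$

Adding $\log(N!/\prod_kn_k!)$ and dividing by $N$ gives the entropy per node of the uniform ensemble with the given $p$ and $\Pi$, with error $O(\sqrt{\langle k\rangle/N})$.

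For the second inequality, put $a=\sqrt{N\langle k\rangle}$. Then $\log n_k\le\max\{0,\log(a/k)\}+kn_k/a$, and each of these two terms has sum at most $a$.

For the first, keep the classes fixed as sets of nodes, and let $\mathbf c$ now denote a random graph. Let $\nu$ be the uniform law on graphs with block counts $J$, so that the blocks are independent. Let $A_k$ be the event that all nodes of class $k$ have degree $k$. Then

$$\mathcal N=\nu\Big(\bigcap_kA_k\Big)\prod_{k\le k'}\binom{N_{kk'}}{J_{kk'}}.$$

Fix $k$ and put $n=n_k$. Let $\nu'$ be $\nu$ conditioned on all $A_{k'}$ with $k'<k$, and let $\mu=\nu'(\,\cdot\mid A_k)$. It suffices to prove

$$\log\nu'(A_k)=-(n-1)I_k+O(\log n). \tag{3}$$

If $n=1$ or $V_k=0$, which includes $k=0$, then $A_k$ is certain and (3) holds with no error. We assume from now on that $n\ge2$ and $V_k>0$.

### 3.2 Trades

Both $\nu'$ and $\mu$ are invariant under permutations within classes. Each link variable therefore has the density of its block as its mean.

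For two nodes $i,j$ in the same class, let $\Delta=\Delta_{ij}$ be the set of other nodes that are linked to exactly one of them. A *trade* resamples the signs $\sigma_u=c_{iu}-c_{ju}$, $u\in\Delta$, conditionally on $\Delta$ and on all other link variables. It changes neither $J$ nor the degree of any other node. So if the degrees of this class are unconditioned, the signs are independent and uniform. Otherwise they are uniform subject to having sum zero. In both cases, conditionally,

$$\mathbb E\sigma_u\sigma_{u'}\le0\quad(u\ne u'),\qquad\mathbb E\Big(\sum_{u\in\Delta}f_u\sigma_u\Big)^2\le2\sum_{u\in\Delta}f_u^2. \tag{4}$$

- *Negative correlation.* If $i\ne j$ lie in class $k$ and $u\ne i,j$, then under $\nu'$ and under $\mu$,
$$\kappa_1:=\mathrm{Cov}(c_{iu},c_{ju})\le0. \tag{5}$$

*Proof.* Let $\kappa_0$ be the covariance of two disjoint pairs in the same block, if such pairs exist. Trading $u$ with another node $u'\ne i,j$ of its class gives $2\kappa_1-2\kappa_0\le0$.

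Suppose $u$ lies in a different class, of size $n'$. The numbers of links from the nodes of class $k$ into that class are exchangeable and have constant sum. Their covariance $n'\kappa_1+n'(n'-1)\kappa_0$ is therefore at most zero, which gives (5).

If $u$ lies in class $k$, the constant block total gives $\mathrm{Var}\,c_{iu}+2(n-2)\kappa_1+\binom{n-2}2\kappa_0=0$, and (5) follows again. ∎

### 3.3 Exposing a class node by node

Label the nodes of class $k$ by $1,\dots,n$. Write $x=x^{(k)}$, indexed by the nodes $u\neq1$, and $V=V_k$.

For $1\le r\le n$, let $\mathcal F_r$ record the links with no endpoint in $[r]=\{1,\dots,r\}$, and the number $m_u^r$ of links from each $u\notin[r]$ into $[r]$. These data determine the link density $q_r$ inside $[r]$. *Step $r$* passes from $\mathcal F_r$ to $\mathcal F_{r-1}$, for $r=n,\dots,2$. It reveals the variables $c_{ru}$ with $u\notin[r]$, and the number $d_r$ of links from $r$ into $[r-1]$. Define

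$$\bar z^r_u=m^r_u/r\quad(u\notin[r]),\qquad\bar z_u^r=q_r\quad(2\le u\le r).$$

The degrees in the other classes are $\mathcal F_n$-measurable. Hence under $\nu'$, given $\mathcal F_r$, the $c_{ru}$ are independent Bernoulli variables with means $\bar z^r_u$. The variable $d_r$ is independent of them and hypergeometric, with mean $(r-1)q_r$ and variance

$$s_r^2=\frac{(r-1)^2}{r+1}\,q_r(1-q_r).$$

A hypergeometric variable with $r-1$ draws has the law of a sum of $r-1$ independent Bernoulli variables [19]. Let $z^r$ be $\bar z^r$ with the coordinates $2,\dots,r$ replaced by the means of these variables. Step $r$ under $\nu'$ is then the image of $B_{z^r}$ under adding up those coordinates, and

$$|z^r-\bar z^r|^2=V(\bar z^r)-V(z^r)\le2q_r(1-q_r)\le\tfrac12. \tag{6}$$

We put $z^1=\bar z^1$, which is the row of node 1.

If the nodes $r+1,\dots,n$ have degree $k$, then $z^r$ has sum exactly $k$, because $J$ fixes the total degree of the class. We can therefore define a law $\hat\mu$ as follows. Draw $\mathcal F_n$ from $\nu'$, and at each step use $\pi_{z^r}$ in place of $B_{z^r}$. This procedure never fails, and $\hat\mu(A_k)=1$.

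- *Fluctuations.* Under both $\mu$ and $\hat\mu$, the sequence $\bar z^n,\dots,\bar z^1$ is a martingale with mean $x$, and
$$\mathbb E\|\bar z^r-x\|_x^2+\mathbb E\|z^r-x\|_x^2\le C/r. \tag{7}$$

*Proof.* Put $\tilde d_r=d_r-(r-1)q_r$. The increments are

$$
\bar z^{r-1}_u-\bar z^r_u=\begin{cases}-(c_{ru}-\bar z_u^r)/(r-1),&u\notin[r],\\ \tilde d_r/(r-1),&u=r,\\ -\tilde d_r\big/\binom{r-1}2,&2\le u<r.\end{cases} \tag{8}
$$

They have conditional mean zero. Under $\hat\mu$ this holds by construction, and under $\mu$ it holds because the nodes of $[r]$ are exchangeable given $\mathcal F_r$.

Let $f$ be $\mathcal F_r$-measurable with $f_2=\dots=f_r$. We claim that

$$\mathrm{Var}\Big(\sum_{u\notin[r]}f_uc_{ru}+f_rd_r\,\Big|\,\mathcal F_r\Big)\le4\sum_uf_u^2\,\bar z^r_u(1-\bar z^r_u). \tag{9}$$

Under $\hat\mu$ this follows from (P1) and (6). Under $\mu$, call the variable in (9) $L_r$. Define $L_i$ in the same way for $i\in[r]$, using the degree of $i$ inside $[r]$. The $L_i$ are conditionally exchangeable with constant sum, so the variance equals $\frac{r-1}{2r}\mathbb E[(L_r-L_1)^2\mid\mathcal F_r]$. A trade between $1$ and $r$ preserves $\mathcal F_r$, and $\mathbb P(u\in\Delta\mid\mathcal F_r)\le2\min(\bar z_u^r,1-\bar z_u^r)$. Thus (4) gives (9).

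The scalar product of the increment (8) with $x$ is $-1/(r-1)$ times the centred variable in (9), with $f=x$. By concavity, $\mathbb EV(\bar z^r)\le V$. So (8) and (9) give $\mathbb E\|\bar z^{r-1}-\bar z^r\|_x^2\le C/r^2$.

At the start, $x\cdot(\bar z^n-x)=0$ because the block totals are fixed, and $\mathbb E|\bar z^n-x|^2\le V/n$ by (5). Orthogonality of the increments now bounds the first term of (7). Finally $x\cdot(z^r-\bar z^r)=0$, and (6) gives

$$\mathbb E\|z^r-\bar z^r\|_x^2\le2\rho_{kk}(1-\rho_{kk})/V\le2/(n-1).\qquad∎$$

### 3.4 Proof of the entropy formula

*Lower bound in (3).* The chain rule and the data processing inequality give

$$-\log\nu'(A_k)\le D(\hat\mu\|\nu')\le\sum_{r=2}^n\mathbb E_{\hat\mu}I(z^r). \tag{10}$$

The vector $\eta$ belonging to $x$ is constant on each class, so $\mathbb E\,\eta\cdot(z^r-x)=0$. By (P3) and (7), the $r$th term of (10) is at most $I_k+C/r$.

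*Upper bound in (3).* For $i\in[n]$ let $\ell_i=\sum_{u\ne i}\eta_uc_{iu}-\eta\cdot x$, where $\eta_u$ is the value of $\eta$ on the class of $u$. The block totals are fixed, so $\sum_i\ell_i=0$. Under $\nu'$, the conditional mean of $e^{\ell_r}\mathbf 1\{r\text{ has degree }k\}$ given $\mathcal F_r$ is $Z_x(z^r)$. Dividing by these conditional means and multiplying over $r$ gives

$$1=\nu'(A_k)\;\mathbb E_\mu\prod_{r=1}^nZ_x(z^r)^{-1}. \tag{11}$$

We now find an event of constant $\mu$-probability on which (P4) applies. Put $T=1+V$ and $T_r=1+V(\bar z^r)$. By concavity, $T_n,\dots,T_2$ is a supermartingale. By (5), $\mathbb EV(\bar z^2)\ge\frac12(V-\frac14)$, so $\mathbb ET_2\ge T/2$. Also $T_2\le T(1+2\|\bar z^2-x\|_x)$, so $\mathbb ET_2^2\le CT^2$.

Let $G$ be the event that $T_r>T/4$ for all $r\ge2$. Optional stopping gives $\mathbb E[T_2\mathbf 1_{G^c}]\le T/4$. Hence $\mathbb E[T_2\mathbf 1_G]\ge T/4$, and $\mu(G)\ge c$ by Cauchy–Schwarz. By (7) and Markov's inequality, we have $\sum_r\|z^r-x\|_x^2\le C\log n$ on a subset of $G$ of probability at least $c/2$.

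On $G$, (6) gives $1+V(z^r)\ge T/8$ for $r\ge2$, so (P4) applies. For $r=1$ we have $\log Z_x(z^1)=\eta\cdot(z^1-x)\le C\|z^1-x\|_x$ by (P2). On the subset just found, it follows that

$$\sum_{r=1}^n\log Z_x(z^r)\le-(n-1)I_k+C\log n.$$

Inserting this in (11) proves (3), and with it Theorem 1. ∎

### 3.5 Correlations imposed on average

For a given degree sequence, the ensemble of [1] maximizes the Shannon entropy subject to a prescribed *mean* of the matrix $J$. Let $\mathcal H$ be this maximum when the mean is the matrix of an observed network.

**Corollary.** *For every network,*

$$0\le\mathcal H-\log\mathcal N\le CR(J),\qquad R(J)=\sum_{k\ge1}\log n_k+\sum_{k\le k'}\log(1+J_{kk'}).$$

With $d$ distinct degrees, $R(J)=O(d^2\log N)$ at every density. By concavity, $R(J)=o(N)$ whenever $\langle k\rangle$ is bounded and $d=o(\sqrt N)$.

*Proof.* The uniform law on the $\mathcal N$ graphs gives the lower bound. For the upper bound put

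$$\mathcal B(J)=\sum_{k\le k'}N_{kk'}h(\rho_{kk'})-\sum_kn_kI_k=\sum_kn_k\Big[H(x^{(k)})-\tfrac12\sum_uh(x^{(k)}_u)\Big].$$

This is concave in $J$ by (P5). Stirling's formula gives $\log\binom{N_{kk'}}{J_{kk'}}=N_{kk'}h(\rho_{kk'})+O(\log(1+J_{kk'}))$. By (P2), $I_k\le C\log(1+k)\le C\sum_{k'}\log(1+J_{kk'})$. So Theorem 1 gives $\log\mathcal N=\mathcal B+O(R)$.

Consider any ensemble with the given degrees whose random matrix $\tilde J$ has mean $J$. Comparison with geometric laws bounds the entropy of $\tilde J$ by $CR(J)$. The conditional entropy of the graph is at most $\mathbb E\log\mathcal N(\tilde J)$, which by Jensen's inequality is at most $\mathcal B(J)+CR(J)$. ∎

## 4. Quantitative consequences for networks

### 4.1 The sparse limit and the size of the error

Write $\varpi(m)=e^{-m}m^m/m!$. If the degrees are bounded and all classes have size of order $N$, the profiles have entries $O(1/N)$. Then $e^{-I_k}\to\varpi(k)$ by (B.2) below, and Stirling's formula turns Theorem 1 into (1).

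The order of the error in (2) cannot be reduced. Take pairs of nodes $P_1,\dots,P_d$ and $P_1',\dots,P_d'$. Make $\bigcup_bP'_b$ a clique, join $P_a$ completely to $P'_b$ for $b<a$, and join $P_a$ to $P_a'$ by a perfect matching. Add any number of isolated nodes.

The degrees $2a-1$ and $4d-2b$ are all distinct, and $N\langle k\rangle\le8d^2$. Here $\mathcal N=2^d$, whereas the formula in (2) gives $(6/4)^d$. The error is $d\log(4/3)\ge c\sqrt{N\langle k\rangle}$.

### 4.2 Counting sparse networks

Let $\mathcal K=\{k\ge1:n_k\ge2\}$. For $k,k'\in\mathcal K$ define

$$
\tau_{kk'}=\frac{n_kn_{k'}\rho_{kk'}^2}{kk'},\qquad U_k=\sum_{l\ne k}\frac{N_{kl}}{N_{kl}-1}\,n_l\,\rho_{kl}(1-\rho_{kl})+\frac{n_k(n_k-1)}{n_k+1}\rho_{kk}(1-\rho_{kk}).
$$

The sum over $l$ includes the classes of size one. Thus $(1-1/n_k)U_k$ is the variance under $\nu$ of the degree of a node in class $k$.

**Theorem 2.** *(a) Fix $\epsilon>0$ and put $\lambda=N^{-\epsilon}$. Suppose that a network satisfies the following conditions, in which sums run over $\mathcal K$ and omit terms with $J_{kk'}=0$:*

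- **(C1)** $V_k\ge(1-\lambda)k$ *for all* $k\in\mathcal K$;
- **(C2)** $\sum_{kk'}\tau_{kk'}+\sum_k\sqrt{\tau_{kk}}\le\log N$;
- **(C3)** $\sum_{kk'}\tau_{kk'}\big(\rho_{kk'}+1/n_k+1/J_{kk'}\big)+\sum_k\rho_{kk}/k\le\lambda$.

*Then, as $N\to\infty$,*

$$
\mathcal N=\big(1+O_\epsilon(N^{-\epsilon/40})\big)\,e^{-\frac14\sum_{k,k'\in\mathcal K}\tau_{kk'}}\prod_{k\le k'}\binom{N_{kk'}}{J_{kk'}}\prod_{k\in\mathcal K}\frac{\varpi(k)}{\varpi(kn_k)}\Big(e^{-I_k}\sqrt{V_k/U_k}\Big)^{n_k-1}. \tag{12}
$$

*(b) Fix $0<\alpha\le1$ and $A\ge1$. Take a graphical degree sequence with $\langle k\rangle\ge1/A$ and $\langle k^{1+\alpha}\rangle\le A$, and a symmetric kernel with $1/A\le Q\le A$. Draw a network from the ensemble of [1], which has independent links of probabilities $\langle k\rangle Q(k_i,k_j)/N$, conditioned on the degrees. With probability tending to one, it satisfies (C1)–(C3) with $\epsilon=\alpha^2/60$.*

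The proof is in Appendix B. Part (b) covers scale-free degree sequences with any exponent above 2. As a check, for regular graphs of fixed degree (12) reproduces the known formula with its constant $\sqrt2\,e^{1/4}$ [6].

## 5. Discussion

Nodes of equal degree are exchangeable once the correlations are prescribed. This is why the count factorizes over the classes, up to a factor $n_k^{O(1)}$ for each, at every density. For the sparse networks of Theorem 2, the remaining interaction between classes is the single factor $\exp(-\frac14\sum\tau_{kk'})$.

The results have limitations. We have not evaluated the constant in Theorem 1. If both $\langle k\rangle$ and the number of distinct degrees are of order $N$, its error per node is bounded but need not vanish. The error in the Corollary is larger than in Theorem 1, and Theorem 2 concerns exact constraints only. Directed graphs and constraints on short loops are not treated.

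## Appendix A. Properties of the single-node cost

We delete the coordinates that are not free and reduce $k$ accordingly. The function $H$ is concave and upper semicontinuous, so $I$ is continuous along line segments.

The approximation $g_{uu'}\approx1/V$ goes back to Hájek [18]. Spectral bounds like (A.3) are studied in sharper form in [20]; we prove the crude version that we need.

### A.1 Covariances

The law $\pi_x$ gives a $k$-set a probability proportional to the product of its weights $w_u=e^{\eta_u}x_u/(1-x_u)$. Fix $u\ne u'$. Let $P_{ab}=\pi_x(X_u=a,X_{u'}=b)$, $s=P_{00}+P_{11}$ and $\gamma=-\mathrm{Cov}(X_u,X_{u'})$. If $e_j$ denotes the elementary symmetric polynomials in the other weights, then

$$\gamma=P_{10}P_{01}-P_{11}P_{00}=\vartheta P_{10}P_{01},\qquad\vartheta=1-e_ke_{k-2}/e_{k-1}^2.$$

A monomial with $2j$ first powers has coefficient $\binom{2j}j$ in $e_{k-1}^2$, and $\frac j{j+1}\binom{2j}j$ in $e_ke_{k-2}$. Hence $\vartheta=\mathbb E\frac1{1+j}$, where $j=|S\setminus S'|$ for two independent weighted $(k-1)$-subsets $S,S'$ of the other coordinates. In particular, all laws of this form have nonpositive pair covariances.

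Let $x'$ be the marginals of $S$, and let $V'=V(x')=\mathbb Ej$. Given $S'$, the variable $j$ has mean $b=\frac12\sum_l|x'_l-\mathbf 1_{S'}(l)|\ge V'/2$ and variance at most $b$. By Cauchy–Schwarz, the conditional mean of $j/(1+j)$ is at least $b/(b+2)$. Together with Jensen's inequality this gives

$$V'/4\le1/\vartheta-1\le V'.$$

Since $v_uv_{u'}=(P_{10}-\gamma)(P_{01}-\gamma)$, we also have

$$1/g_{uu'}=1/\vartheta-1+s+\gamma.$$

Inclusion probabilities increase with the size of the subset, by log-concavity of the elementary symmetric polynomials. Changing the size by one therefore changes them by one in total. So $\sum_{l\ne u,u'}|x_l-x_l'|\le s$, and $|V-v_u-v_{u'}-V'|\le s$. Moreover, $0\le v_u+v_{u'}-2\gamma=\mathrm{Var}(X_u+X_{u'})\le s$. Combining these facts gives

$$V/4\le1/g_{uu'}\le V+2s. \tag{A.1}$$

From $w_u/w_{u'}=P_{10}/P_{01}$ we obtain

$$e^{\eta_u-\eta_{u'}}=\frac{1+g_{uu'}x_{u'}(1-x_u)}{1+g_{uu'}x_u(1-x_{u'})},\qquad e^{|\eta_u-\eta_{u'}|}\le1+\frac{4|x_u-x_{u'}|}V. \tag{A.2}$$

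As $\sum_uX_u$ is constant, $\sum_{u'\ne u}g_{uu'}v_{u'}=1$ and $\mathrm{Var}(f\cdot X)=\sum_{u<u'}g_{uu'}v_uv_{u'}(f_u-f_{u'})^2$. With $\bar f=\sum_uv_uf_u/V$, we claim that

$$\tfrac1{15}\sum_uv_u(f_u-\bar f)^2\le\mathrm{Var}(f\cdot X)\le2\sum_uv_uf_u^2. \tag{A.3}$$

The upper bound is immediate, and completes (P1). For $V\ge1/2$, the lower bound follows from $g_{uu'}\ge1/(5V)$.

For $V<1/2$, call $u$ low if $x_u\le1/2$ and high otherwise. The sums $\sum_{\rm low}x_u$ and $\sum_{\rm high}(1-x_u)$ are below one and differ by an integer, so they are equal. Each group therefore carries at least a third of $V$. A low–high pair has $s\le2V$, and so $g_{uu'}\ge1/(5V)$. Keeping only these pairs and expanding about the $v$-weighted mean of $f$ on the high group gives the lower bound.

### A.2 Size

Put $\zeta=e^{i\theta}-1$. Since $|1+x_u\zeta|^2=1-v_u|\zeta|^2$, Fourier inversion gives, for any $x$,

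$$B_x(\mathcal E)\le C(1+V(x))^{-1/2}. \tag{A.4}$$

This bounds $I(x)\ge-\log B_x(\mathcal E)$ from below.

For the upper bound put $b_u=1-x_u+x_ue^{\eta_u}$ and $y_u=x_ue^{\eta_u}/b_u$. Then $\pi_x=B_y(\,\cdot\mid\mathcal E)$, and $y_u(1-y_u)/v_u$ lies between $e^{-|\eta_u|}$ and $e^{|\eta_u|}$. Choose the additive constant in $\eta$ so that $\sum_uy_u=k$. Then $\min\eta\le0\le\max\eta$, and (A.2) gives $V(y)\le V+4$.

If a sum of independent Bernoulli variables has an integer mean, that mean is a mode [21]. Chebyshev's inequality therefore gives $B_y(\mathcal E)\ge c(1+V)^{-1/2}$. Since $I(x)+D(B_x\|B_y)=-\log B_y(\mathcal E)$, the first part of (P2) follows.

Let $F:[0,1]\to\mathbb C$ be Lipschitz, and put $a=\sqrt{1+1/V}$. At a point $t$, the function $F$ differs from its linear interpolant between 0 and 1 by at most $2\,\mathrm{Lip}(F)\,t(1-t)$. Also $\sum_uv_u^2\le2V^2/(1+V)$. So for every direction $\delta$,

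$$\Big|\sum_uF(x_u)\delta_u\Big|\le V\big(a|F(1)-F(0)|+3\,\mathrm{Lip}(F)/a\big)\|\delta\|_x. \tag{A.5}$$

By (A.2), $\eta_u$ extends to a function of $x_u\in[0,1]$ with the same extreme values and with Lipschitz constant at most $4/V$. Its oscillation is at most $\log(1+4/V)$. So (A.5) completes (P2).

### A.3 Stationarity

For directions $\delta,\delta'$ put $\Gamma(\delta,\delta')=\sum_{u\ne u'}g_{uu'}\delta_u\delta'_{u'}$. Then

$$\frac{Z_x(x+t\delta)}{Z_x(x)}=\mathbb E_{\pi_x}\prod_u\Big(1+t\delta_u\frac{X_u-x_u}{v_u}\Big)=1-\frac{t^2}2\Gamma(\delta,\delta)+\cdots. \tag{A.6}$$

We bound this polynomial for complex $t$, by a device familiar from binomial approximation [22].

Now normalize $\eta$ by $\max\eta+\min\eta=0$, so that $e^{|\eta_u|}\le\sqrt{1+4/V}$, and define $b_u,y_u$ as before. Put $\alpha_u=e^{\eta_u}/b_u$, $\beta_u=1/b_u$, $\varphi_u=1+y_u\zeta$ and $\psi_u=\alpha_u\zeta+\alpha_u-\beta_u$. Then

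$$Z_x(x+t\delta)=e^{D(B_x\|B_y)}\int_{-\pi}^\pi e^{-ik\theta}\prod_u(\varphi_u+t\delta_u\psi_u)\frac{d\theta}{2\pi},\qquad D(B_x\|B_y)\le\sum_uv_u\eta_u^2e^{|\eta_u|}\le C.$$

Regard $\alpha,\beta,y$ as functions of $x_u\in[0,1]$. We have $\alpha,\beta\le2a$ and $|\alpha-\beta|\le2/V$. Differentiation gives $\mathrm{Lip}(\alpha),\mathrm{Lip}(\beta)\le Ca/V$ and $\mathrm{Lip}(y)\le Ca^2$. Consider

$$F=\bar\varphi\psi=\alpha\zeta+(\alpha-\beta)(1+y\bar\zeta)+\alpha y|\zeta|^2.$$

- If $V\le1$, then $|F|,|\psi|\le Ca$ and $\mathrm{Lip}(F)\le Ca/V$.
- If $V\ge1$, then $|\psi|\le C(|\zeta|+1/V)$, $\mathrm{Lip}(F)\le C(|\zeta|^2+1/V)$ and $V(y)\ge V/3$.

Apply $|z|^2\le e^{|z|^2-1}$ to each factor, and (A.5) to the terms linear in $t$. With $\varrho=|t|\,\|\delta\|_x$, both cases give

$$\prod_u|\varphi_u+t\delta_u\psi_u|^2\le\exp\big\{-V(y)|\zeta|^2+C(1+V|\zeta|^2)(\varrho+\varrho^2)\big\}. \tag{A.7}$$

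For $\varrho\le c$, integration yields $|Z_x(x+t\delta)|\le C(1+V)^{-1/2}\le CZ_x(x)$. Cauchy's estimates for (A.6), and polarization, now give

$$|\Gamma(\delta,\delta')|\le C\|\delta\|_x\|\delta'\|_x \tag{A.8}$$

for all directions. For $\|\delta\|_x\le c$ they also give

$$\log Z_x(x+\delta)=-I(x)-\tfrac12\Gamma(\delta,\delta)+O(\|\delta\|_x^3). \tag{A.9}$$

This proves (P4) when $\|\delta\|_x\le c$.

For larger $\delta$, additive constants can be absorbed into $C\|\delta\|_x^2$. If $V\le1$, then (A.7) with $t=1$ suffices. If $V\ge1$, put $x'=x+\delta$ and define $y'$ from $x'$ with the same $\eta$. Then

$$Z_x(x')=e^{\eta\cdot\delta+D(B_{x'}\|B_{y'})}B_{y'}(\mathcal E).$$

Here $D(B_{x'}\|B_{y'})\le CV(x')/V^2\le C(1+\|\delta\|_x)$ and $V(y')\ge V(x')/3$. So (A.4) and (P2) prove (P4).

### A.4 Second derivatives

Put $(f,f')=\sum_uv_uf_uf'_u$ and $(Kf)_u=\sum_{u'\ne u}g_{uu'}v_{u'}f_{u'}$. The operator $K$ is self-adjoint and fixes the constants. By (A.3), $1-K$ has spectrum in $[1/15,2]$ on their orthogonal complement.

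The Hessian of $-H$ is the inverse of the covariance of $\pi_x$. With $f=\delta/v$, this says $-H''(\delta)=(f,(1-K)^{-1}f)\ge\frac12(f,f)$, which proves (P5). It also gives

$$I''(\delta)=\Gamma(\delta,\delta)+\big(Kf,(1-K)^{-1}Kf\big)=\Gamma(\delta,\delta)+O\big((Kf,Kf)\big). \tag{A.10}$$

The direction $\delta'=v\,Kf$ satisfies $(Kf,Kf)=\Gamma(\delta,\delta')$ and $\|\delta'\|_x^2\le2(Kf,Kf)$. Hence (A.8) gives $|I''(\delta)|\le C\|\delta\|_x^2$.

Suppose $\|\delta\|_x\le1/5$ and $0\le t<1$. Concavity gives $V(x+t\delta)\ge(1-t)V$. The identity $V(x+t\delta)=V-2t\,x\cdot\delta-t^2|\delta|^2$ gives $1+V(x+t\delta)\ge(1+V)/2$. Therefore $\|\delta\|_{x+t\delta}^2\le C\|\delta\|_x^2/(1-t)$. The gradient of $I$ is $\eta$, and Taylor's remainder carries the weight $1-t$, so (P3) follows.

If $\|\delta\|_x>1/5$, then (P3) follows from (P2) and $1+V(x+\delta)\le(1+V)(1+2\|\delta\|_x)$. ∎

## Appendix B. Proof of Theorem 2

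From Section B.2 on, $N$ is large and constants may depend on $\epsilon$, $\alpha$ and $A$.

### B.1 Finer estimates for one node

Put $\Phi(x)=I(x)-\frac12\log V(x)$.

- *First derivatives.* If $V\ge1/4$, then for every direction $\delta$,
$$|\Phi'(\delta)|\le C\|\delta\|_1/V^2. \tag{B.1}$$

*Proof.* By (A.2), $\partial_u\Phi-\partial_{u'}\Phi=(g_{uu'}-1/V)(x_{u'}-x_u)+O(V^{-2})$. From $g_{uu'}\ge1/(V+2)$ and $\sum_{u'\ne u}g_{uu'}v_{u'}=1$ we get $\sum_{u'\ne u}v_{u'}|g_{uu'}-1/V|\le5/V$. Averaging over $u'$ with weights $v_{u'}/V$ shows that all $\partial_u\Phi$ lie within $C/V^2$ of a common value. ∎

- *Second derivatives.* Let $x$ have sum $k\ge1$ and $|x|^2\le\omega k$, where $\omega\le c$. Put $\|\delta\|_*=\max(\|\delta\|_\infty,|\delta|/\sqrt k)$. Then
$$
\Phi(x)=-\log\big(\varpi(k)\sqrt k\big)+O\Big(\frac{\omega^{3/4}}k\Big),\qquad|\Phi''(\delta)|\le\frac{C\omega^{1/4}}k\|\delta\|_*^2,\qquad g_{uu'}=\frac{1+O(\omega^{1/4})}k. \tag{B.2}
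$$

*Proof.* Normalize $\eta$ to vanish at the smallest free coordinate. Since $V=k-|x|^2$, (A.2) gives $|\eta_u|\le Cx_u/k$. Let $\|\delta\|_*\le1$ and $w=x+t\delta$, for complex $t$ with $|t|\le\omega^{1/4}$. Put $\kappa=\omega^{3/4}$ and $s=\sum_uw_u^2/k$. Then

$$|w_u|\le2,\qquad|s|\le4\sqrt\omega,\qquad\sum_u|w_u|^3\le C\kappa k,\qquad\sum_u|\eta_uw_u|\le C\kappa.$$

The quantity $e^{-t\eta\cdot\delta}Z_x(w)$ is the average over $\theta\in[-\pi,\pi]$ of

$$\prod_u\big(1-w_u+w_ue^{\eta_u+i\theta}\big)e^{-w_u(\eta_u+i\theta)}.$$

We compare this product, factor by factor, with

$$G_s(\theta)=\prod_ue^{w_u(\zeta-i\theta)-w_u^2\zeta^2/2}=e^{k(\zeta-i\theta-s\zeta^2/2)}.$$

The ratio of the $u$th factors is $1+O(|w_u|^3+|\eta_uw_u|)$. Fix a small constant $\theta_0$. For $|\theta|>\theta_0$ the two products differ by at most $e^{-ck}(e^{C\kappa k}-1)=O(\kappa k^{-3/2})$.

For $|\theta|\le\theta_0$, the logarithm of their ratio is

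$$E_1\theta+E_3\theta^3+O(\kappa/k+\kappa\theta^2+\kappa k\theta^4),\qquad E_1=O(\kappa),\quad E_3=O(\kappa k),$$

with $E_1,E_3$ independent of $\theta$. Their difference is therefore

$$e^{-k(1-s)\theta^2/2}(E_1\theta+E_3\theta^3)+O\big(\kappa k^{-1}e^{-k\theta^2/8}\big).$$

The odd term integrates to zero. So $e^{-t\eta\cdot\delta}Z_x(w)=\phi(s)+O(\kappa k^{-3/2})$, where $\phi(s)$ is the average of $G_s$.

Laplace's method, with the same cancellation of the odd term, gives $\phi(s)\sqrt{1-s}=(2\pi k)^{-1/2}+O(k^{-3/2})$ for complex $|s|\le1/4$. Also $\phi(0)=\varpi(k)$. The derivative $\phi'(0)$ is $-k/2$ times the second difference of the Poisson$(k)$ probabilities at $k-2,k-1,k$, which gives $\phi'(0)=\varpi(k)/2$. By the Schwarz lemma, $\phi(s)\sqrt{1-s}=\varpi(k)+O(|s|^2k^{-3/2})$. Since $V(w)=k(1-s)$, we conclude that

$$\log Z_x(x+t\delta)-t\,\eta\cdot\delta+\tfrac12\log V(x+t\delta)=\log\big(\varpi(k)\sqrt k\big)+O(\kappa/k).$$

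Setting $t=0$ gives the first claim. Cauchy's estimate for the second derivative, and polarization, give

$$\Gamma(\delta,\delta')=-\frac{\delta\cdot\delta'}V-\frac{2(x\cdot\delta)(x\cdot\delta')}{V^2}+O\Big(\frac{\omega^{1/4}}k\|\delta\|_*\|\delta'\|_*\Big). \tag{B.3}$$

The explicit terms are the Hessian of $\frac12\log V$. Taking $\delta=\delta'$ to be a difference of two unit vectors gives the third claim.

For the second claim take $\delta'=v\,Kf$ and $b^2=(Kf,Kf)=\Gamma(\delta,\delta')$, as in A.4. Then $|\delta'|\le b$, and

$$|\delta\cdot\delta'|\le b\Big(\sum_ux_u\delta_u^2\Big)^{1/2}\le b\,\omega^{1/4}\sqrt k\,\|\delta\|_*.$$

So (B.3) gives $b^2\le C\sqrt\omega\,\|\delta\|_*^2/k$, and (A.10) finishes the proof. ∎

### B.2 Small subgraphs

- *Upper bound.* Under $\nu'$ or $\mu$, the probability that $m$ given distinct pairs are all links is at most $C_m$ times the product of their block densities.

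*Proof.* Let $iu$ be one of the pairs, and let $M$ be the set of the others. Let $i'$ be a node in the class of $i$ that belongs to none of the pairs. In a trade between $i$ and $i'$, requiring some signs to be positive cannot raise the probability that another is positive above $1/2$. So replacing $iu$ by $i'u$ does not decrease the probability that all the pairs are links. We may then replace $u$ in the same way.

This produces at least $c_mN_{kk'}$ pairs outside $M$ in the block $(k,k')$ of $iu$, counting $iu$ itself. Given that the pairs in $M$ are links, each of them is at least as likely to be a link as $iu$. Their conditional probabilities add up to at most $J_{kk'}$. Induction on $m$ finishes the proof. ∎

Let $u,u'$ lie in a class $k'\in\mathcal K$ whose degrees are conditioned. If they have $o$ common neighbours, then $|\Delta_{uu'}|=2(k'-o-c_{uu'})$. By (C1) and the upper bound, the $m$th factorial moment of $o$ is at most $C_m(\lambda k')^m$.

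Choose $m$ large in terms of $\epsilon$. For $k'\ge4m$ we then have $\mathbb P(o\ge k'/2)\le N^{-100}$. Outside these exceptional events, and trivially for $k'<4m$,

$$|\Delta_{uu'}|-1\ge ck'\quad\text{whenever }\Delta_{uu'}\ne\emptyset. \tag{B.4}$$

The exceptional events are absorbed by the error terms below.

- *Covariances.* Let $k\in\mathcal K$, and let the node $u$ in (5) lie in a class $k'\in\mathcal K$ of size $n'$, with $\rho=\rho_{kk'}>0$. Let $\bar\kappa=-\rho(1-\rho)/(N_{kk'}-1)$ be the value of $\kappa_1$ under $\nu$. Put $\chi=1$ if class $k'$ is conditioned and $\chi=0$ otherwise. Then
$$
\bar\kappa-\kappa_1=\chi\,\frac{\rho^2}{k'}\Big[1+O\Big(\sqrt\lambda+\rho+\frac1n+\frac1{n'}+\frac1{J_{kk'}}\Big)\Big]+O\Big(\frac{\rho^2}{nk}\Big). \tag{B.5}
$$
If instead $u$ is alone in its class, then $\kappa_1=\bar\kappa$.

*Proof.* The block total is fixed, so $\bar\kappa$ is the average covariance of one pair with the other pairs of its block. If the block has no two disjoint pairs, this gives $\kappa_1=\bar\kappa$. That settles classes of size one, and the case $k'=k$, $n=3$.

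Otherwise put $\theta=\kappa_0-\kappa_1$. Let $\theta'$ be the corresponding quantity for two pairs that share their endpoint in class $k$. A trade between $u$ and $u'$ gives

$$2\theta=\chi\,\mathbb E\frac{\mathbf 1\{i,j\in\Delta_{uu'}\}}{|\Delta_{uu'}|-1}.$$

By (B.4) and the upper bound, $0\le\theta\le C\chi\rho^2/k'$. Similarly $0\le\theta'\le C\rho^2/k$. The averaging property of $\bar\kappa$ gives

$$\kappa_0=\bar\kappa+O(\theta/n'+\theta'/n),\qquad\bar\kappa=O(\rho^2/J_{kk'}).$$

Now let $\chi=1$. Expanding the indicators gives

$$\mathbb P(i,j\in\Delta_{uu'})=4\rho^2+4\kappa_0-2\theta+O(\rho^3).$$

By (B.4), $(2k'-1)/(|\Delta_{uu'}|-1)=1+O((o+c_{uu'})/k')$. By the upper bound and (C1),

$$\mathbb E\big[\mathbf 1\{i,j\in\Delta_{uu'}\}(o+c_{uu'})\big]\le C\rho^2\big(|x^{(k')}|^2+\rho_{k'k'}\big)\le C\rho^2k'\sqrt\lambda.$$

Together these give $k'\theta=\rho^2+\kappa_0+O(\rho^3+\rho^2\sqrt\lambda)$, and (B.5) follows. ∎

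### B.3 The variance along the exposure

Fix $k\in\mathcal K$, and use the notation of Section 3.3 with $U=U_k$ and $\rho_0=\rho_{kk}$. By (C1), $(n-1)\rho_0^2\le|x|^2\le\lambda k$, so $\rho_0\le\sqrt\lambda\,k$. Put $r_0=\lceil\lambda^{-1/8}\rceil$, $\tau_k=\sum_{k'\in\mathcal K}\tau_{kk'}$, and

$$b_k=\frac1k+\tau_k+\sqrt{\tau_{kk}},\qquad e_k=\frac{\rho_0}k+\sum_{k'\in\mathcal K}\tau_{kk'}\Big(\rho_{kk'}+\frac1n+\frac1{n_{k'}}+\frac1{J_{kk'}}\Big).$$

Call a quantity *negligible* if it is $O\big((\log N)^C(\lambda^{1/32}b_k+r_0^2e_k)\big)$. By (C2) and (C3), negligible quantities sum over $k$ to $O(\lambda^{1/40})$.

For $r\ge2$ define

$$O_r=\sum_{u\notin[r]}\frac{m_u^r(m_u^r-1)}{r(r-1)},\qquad Y_r=k-O_r-\frac{r-1}{r+1}(q_r+rq_r^2),\qquad y_r=\frac{Y_r}U-1.$$

If the nodes $r+1,\dots,n$ have degree $k$, then $V(z^r)=(1-1/r)Y_r$. Substituting (8) gives, for $r\ge3$,

$$
Y_{r-1}-Y_r=\frac{2\sum_{u\notin[r]}(m_u^r-1)(c_{ru}-\bar z^r_u)}{(r-1)(r-2)}+a_r\tilde d_r-\frac{(r+4)(\tilde d_r^{\,2}-s_r^2)}{r(r-1)(r-2)}, \tag{B.6}
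$$

where $a_r=O(q_r/r+r^{-2})$ is $\mathcal F_r$-measurable. So $Y_r$ is a martingale under $\nu$, with mean $\mathbb E_\nu Y_n=U$.

Under each of $\nu$, $\mu$ and $\hat\mu$ we have

$$\mathbb Eq_r^2=\rho_0^2+O(\rho_0/r^2),\qquad0\le\mathbb E(k-Y_r)\le C\sqrt\lambda\,k. \tag{B.7}$$

The first estimate follows from (8) and $\mathrm{Var}(d_r\mid\mathcal F_r)\le4rq_r$. For the second, negative correlation gives $\mathbb EO_r\le|x|^2$ under $\nu$, $\nu'$ and $\mu$. Under $\hat\mu$, the drift in (B.6) is nonnegative by (P1), so the case $r=n$ suffices. In particular $U=k(1+O(\sqrt\lambda))$.

- *Tails.* Under $\mu$ and $\hat\mu$, $\tilde d_r$ is conditionally sub-Gaussian with variance proxy $r$, and
$$\mathbb E\|\bar z^r-x\|_*^2\le C(\log N)/r. \tag{B.8}$$

*Proof.* A sum of $m$ signs in a trade is sub-Gaussian with proxy $m$, by Hoeffding's bound for sampling with or without replacement [23]. Under $\mu$, $\tilde d_r$ is the average over $i\in[r]$ of the difference between the degrees of $r$ and $i$ inside $[r]$, so Jensen's inequality applies. Under $\hat\mu$, $d_r$ is a sum of $r-1$ negatively associated indicators [24], and the same bound holds.

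Trades in the class of $u$ show likewise that $\bar z^n_u-x_u$ has proxy $1/n$. By (8), every coordinate of $\bar z^r-x$ then has proxy $C/r$. Together with (7) this gives (B.8). ∎

- *Second moments.* Under $\mu$ and $\hat\mu$,
$$\sum_{r=2}^n\mathbb Ey_r^2\le C\sqrt\lambda\,b_k\log^4N. \tag{B.9}$$

*Proof.* We first treat $F=n(n-1)(U-Y_n)$, under $\mu$ or $\nu'$. For a class $k'\in\mathcal K\setminus\{k\}$ of size $n'$, let $i,j$ range over class $k$ and $u,u'$ over class $k'$. Put

$$\xi_{uu'}=\sum_{i\ne j}(c_{iu}-c_{iu'})(c_{ju}-c_{ju'}),\qquad\xi_{ij}=\sum_{u\ne u'}(c_{iu}-c_{ju})(c_{iu'}-c_{ju'}).$$

Let $\mathcal C_{k'}$ and $\mathcal R_{k'}$ count the ordered pairs of distinct links in this block that share their endpoint in class $k'$ and in class $k$, respectively. Expanding the products gives

$$\mathcal C_{k'}-\mathbb E_\nu\mathcal C_{k'}=\frac{n\sum_{u\ne u'}\xi_{uu'}-\sum_{i\ne j}\xi_{ij}}{2(nn'-1)},\qquad F=\sum_{k'}\big(\mathcal C_{k'}-\mathbb E_\nu\mathcal C_{k'}\big).$$

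Substitute this for one factor in $\mathbb EF^2$, and evaluate each term by the corresponding trade.

In a trade between $u$ and $u'$, the quantity $F-\frac12\xi_{uu'}$ is constant. If $\Delta_{uu'}$ contains $m$ nodes of class $k$, then $\xi_{uu'}$ has conditional variance at most $Cm(m-1)$. By (B.4), its conditional mean is $O(m(m-1)/k')$. In a trade between $i$ and $j$, $F$ is constant, and the analogous bound holds for the mean of $\xi_{ij}$. Using the upper bound of B.2, we obtain

$$\mathbb EF^2\le Cn^2\lambda k+C\,\mathbb E\big[|F|\Theta\big],\qquad\Theta=\sum_{k'}\Big[\frac{\mathcal C_{k'}+J_{kk'}^2/n'}{k'}+\frac{\mathcal R_{k'}+J_{kk'}^2/n}{n'k}\Big].$$

Apply the same upper bound to $\mathbb E\Theta^2$. The terms with no repeated link contribute at most $C(nk\tau_k+n\lambda)^2$. With $\rho=\rho_{kk'}$, the others contribute at most

$$C\sum_{k'}\Big[\frac{n'\big((n\rho)^3+(n\rho)^2\big)}{k'^2}+\frac{n\big((n'\rho)^3+(n'\rho)^2\big)}{n'^2k^2}\Big]\le Cn^2\lambda k,$$

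because $n\rho\le k'$ and $n'\rho\le k$. Hence $\mathbb EF^2\le Cn^2(\lambda k+k^2\tau_k^2)$. Since $\tau_k\le2n\lambda$, this gives $n\,\mathbb Ey_n^2\le C\lambda b_k$.

Next split (B.6) into a martingale difference and a drift. The tail bound gives $\mathbb E\tilde d_r^{\,4}\le Cr^2\rho_0\log^2N$. By (9) and (B.7), the martingale difference has second moment at most

$$C\log^2N\,\big(\sqrt\lambda\,k/r^2+\rho_0^2/r\big).$$

The drift is $O(q_r/r)$, so its $L^2$ norm is $O(\rho_0/r+\sqrt{\rho_0}/r^2)$. Therefore

$$\mathbb E(Y_r-Y_n)^2\le C\log^3N\,\big(\sqrt\lambda\,k/r+\rho_0^2\big).$$

Summing over $r$ and dividing by $U^2$ proves (B.9). ∎

Call step $r$ *good* if $|y_r|\le1/r_0$. By (B.9), the sum over $r$ of the probabilities of a bad step is negligible. At a good step, $V(z^r)\ge k/3$ and $q_r\le3(k-Y_r)=O(k/r_0)$. If also $r>r_0$, then $|\bar z^r|^2\le|z^r|^2=O(k/r_0)$. In that case (B.2) applies with $\omega=C/r_0$ on the convex hull of $x$, $\bar z^r$ and $z^r$.

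- *First moments.* Put $t_k=\sum_{k'\in\mathcal K,\,k'<k}\tau_{kk'}+\frac12\tau_{kk}$. Up to negligible errors,
$$\sum_{r=2}^n\mathbb E_\mu y_r=t_k,\qquad\sum_{r=2}^n\mathbb E_{\hat\mu}y_r\le t_k. \tag{B.10}$$

*Proof.* Since $U=\mathbb E_\nu Y_r$, (B.7) gives

$$\mathbb E_\mu Y_r-U=\sum_{u\notin[r]}(\bar\kappa-\kappa_1)+O(\rho_0/r).$$

Insert (B.5) and sum over $r$. Each node outside the class is counted $n-1$ times, and the nodes of the class are counted $\binom{n-1}2$ times in total. This proves the first statement.

The same calculation under $\nu'$ shows that $(n-1)\mathbb E_{\hat\mu}y_n=t_k-\frac12\tau_{kk}$, up to a negligible error. Under $\hat\mu$, the drift in (B.6) is at most $(1+4/r)q_r^2\max g_{uu'}$, with $g$ evaluated at $z^r$. It is also at most $C/r$ at every step, and it affects $r-2$ terms of the sum.

Bad steps therefore contribute negligibly. So do good steps with $r\le r_0$, where $g_{uu'}\le C/k$. By (B.2), the remaining steps contribute at most

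$$\big(1+O(r_0^{-1/4})\big)\sum_r(r-2)\,\mathbb Eq_r^2/k^2.$$

By (B.7) this is at most $\frac12\tau_{kk}$ plus a negligible error. ∎

### B.4 Proof of part (a)

Under $\hat\mu$ put $\Lambda_r=I(z^r)$. Under $\mu$ put $\Lambda_r=-\log Z_{\bar z^r}(z^r)$ at good steps and $\Lambda_r=0$ at bad steps. Then

$$\sum_{r=2}^n\mathbb E_\mu\Lambda_r\le-\log\nu'(A_k)\le\sum_{r=2}^n\mathbb E_{\hat\mu}\Lambda_r. \tag{B.11}$$

The upper bound is (10). For the lower bound, apply the chain rule to $-\log\nu'(A_k)=D(\mu\|\nu')$. At each good step use the Gibbs variational inequality with the function $\eta\cdot(X-\bar z^r)$, where $\eta$ belongs to $\bar z^r$. Given $\mathcal F_r$, this function depends only on the data revealed at that step, and it has mean zero under $\mu$.

Put $\chi_r=1$ for $r\le r_0$ and $\chi_r=r_0^{-1/4}$ for $r>r_0$. At a good step,

$$\Lambda_r=\Phi(\bar z^r)+\tfrac12\log V(z^r)+O(\chi_rq_r/k), \tag{B.12}$$

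where under $\hat\mu$ we claim and need only the inequality $\le$. Under $\mu$, this follows from (A.9) and (6), using (A.8) for $r\le r_0$ and (B.3) for $r>r_0$. Under $\hat\mu$, use (P3) for $r\le r_0$ and (B.2) for $r>r_0$. The linear terms vanish because $\bar z^r$ is constant on the support of $z^r-\bar z^r$. The errors in (B.12) have total expectation $O(r_0\rho_0/k+r_0^{-1/4}\sqrt{\tau_{kk}})$, which is negligible.

It remains to evaluate $\Phi(\bar z^r)$ at good steps.

*Steps with $r>r_0$.* By (B.2),

$$\Phi(\bar z^r)=\Phi(x)+\Phi'(\bar z^r-x)+O\big(r_0^{-1/4}\|\bar z^r-x\|_*^2/k\big),$$

with the derivative taken at $x$. The linear term has mean zero, and it is bounded by (B.1). The remainders have negligible total expectation by (B.8).

*Steps with $r\le r_0$.* Keep the coordinates of $\bar z^r$ with $m^r_u=1$, and move the remaining mass to new coordinates equal to $1/r$. The mass moved is at most $r(O_r+q_r)$. The resulting vector has $rk$ entries equal to $1/r$, and for it $e^{-I}=\varpi(k)\varpi((r-1)k)/\varpi(rk)$. By (B.1) and the first estimate in (B.2),

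$$\Phi(\bar z^r)=\Phi(x)+\log\frac{\varpi(rk)\sqrt r}{\varpi((r-1)k)\sqrt{r-1}}+O\Big(\frac{r(O_r+q_r)}{k^2}+\frac{\lambda^{3/4}}k\Big).$$

These errors have negligible total expectation by (B.7). By Stirling's formula, the logarithmic term may be included for $r>r_0$ as well, at a total cost of $O(1/(r_0k))$.

At good steps, $\log V(z^r)=\log[(1-1/r)U]+y_r+O(y_r^2)$. At bad steps, $\Lambda_r$, $y_r$ and the deterministic main terms are all $O(\log N)$. So (B.9)–(B.12) give, up to a negligible error,

$$-\log\nu'(A_k)=(n-1)\Big[I_k+\tfrac12\log\frac{U_k}{V_k}\Big]+\log\frac{\varpi(nk)}{\varpi(k)}+\frac{t_k}2.$$

Summing over $k\in\mathcal K$ proves (12). ∎

### B.5 Proof of part (b)

The maximum degree is $O(N^{1-\alpha/2})$, and the number of classes is $O(N^{1/(2+\alpha)})$.

We use the standard switching argument [25]. Suppose that $ij$ and a bounded number of other given pairs are links. Choose an oriented link $st$ outside these pairs, with $s$ neither equal nor adjacent to $i$, and $t$ neither equal nor adjacent to $j$. Replace $ij,st$ by $is,jt$.

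By Hölder's inequality, any $o(N)$ nodes have total degree $o(N)$, so there are at least $cN$ choices. There are at most $k_ik_j$ ways back, and the probability of the graph changes by a bounded factor. Hence $m$ given pairs are all links with probability at most $C_m\prod k_ik_j/N$. With $W_k=kn_k/N$, this gives

$$\mathbb E\tau_{kk'}\le C\Big(W_kW_{k'}+\frac1N\Big),\quad\mathbb E\frac{\tau_{kk'}}{J_{kk'}}\le\frac CN,\quad\mathbb E\sqrt{\tau_{kk}}\le CW_k,\quad\mathbb E\frac{\rho_{kk}}k\le\frac{CW_k}{n_k}.$$

The left side of (C2) thus has bounded expectation, and (C2) holds with high probability.

Put $\beta=N^{-\alpha^2/12}$, so that $\lambda=\beta^{1/5}$. Call a class *rare* if $n_k<N^{1-\alpha/4}$. Splitting at $k=N^{\alpha/12}$ shows that $\sum_{\rm rare}W_k=O(\beta)$. If $k'$ is not rare, then $\rho_{kk'}\le k/(n_{k'}-1)=O(\beta)$ for every $k$. So the left side of (C3) has expectation $O(\beta)$, and (C3) holds with high probability.

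Finally, $1-V_k/k$ is the average of $\rho_{kk'}$ over the link ends at class $k$. For (C1) it therefore suffices that, in every class, at most a fraction $\beta^{1/4}$ of these link ends lead to rare classes.

- For a class with $k\le\beta^{-1/2}$, this fails with probability $O(\beta^{3/4})$ by Markov's inequality. There are at most $\beta^{-1/2}$ such classes.
- For a node of degree $k>\beta^{-1/2}$, the number of its neighbours in rare classes has $m$th factorial moment at most $C_m(\beta k)^m$. This number exceeds $\beta^{1/4}k$ with probability $O(\beta^{3m/4})$, which is $o(1/N)$ for large fixed $m$.

A union bound completes the proof. ∎
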